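\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,setspace}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\EX}{\mathbf{E}_{\mathcal{X}}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\sc Short Proofs for Mat\'ern Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
\noindent Faridani and Leung (2026) assign spatial treatments by Mat\'ern thinning and
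show that a Horvitz-Thompson estimator is asymptotically normal and rate-optimal. We give
a short, self-contained proof of their limit theorem. A ball of a few thinning radii
contains a bounded number of retained sites, so all the summands in that ball together
obey the same bound as a single summand, up to a constant. Normality then follows from
one identity for the characteristic function. No joint inclusion probabilities or
higher-order cross-moments are computed, and the density of sites need only be bounded.
We also give a short proof of their minimax theorem, which extends it from linear
estimators to all estimators.

\bigskip
\noindent {\sc JEL Codes}: C14, C21, C93

\noindent {\sc Keywords}: spatial treatments, hard-core process, central limit theorem,
minimax rate
\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------------

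An intervention placed at one location may affect units far away, so an experiment that
aims to measure the effect of a single intervention has to keep its sites apart.
\cite{FL}, henceforth FL, do this by sampling candidate sites and thinning them until no
two are within distance $r$. Their main result, Theorem 1, bounds the bias of the
resulting Horvitz-Thompson estimator and shows that the remaining error is asymptotically
normal. Their Theorem 2 shows that, for the best $r$, no design and linear estimator
converge faster.

The obstacle to normality is that each summand is large with small probability and has a
diverging number of dependent neighbors. FL observe that the usual dependency graph bound
\citep{Ross} then misses the optimal radius unless spillovers decay quickly. Their proof,
the only one we know of, starts from a sharper Wasserstein bound and estimates its triple
and quadruple sums case by case. This rests on bounds for the joint retention
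probabilities of up to four sites. Those in turn rest on uniform laws for the counts in
balls and their intersections, and on a cone condition at the boundary of the region.

We replace all of this with a packing argument. A summand is large only when its site is
retained, and a ball of radius $4r$ holds at most $9^d$ retained sites. The sum over such
a ball is therefore bounded by a constant times a local count of candidate sites,
{\em whatever the outcome of the randomization}. In each product that arises in the
normal approximation, we bound every factor but one in this way. What is left is the
first absolute moment of one summand, which inverse probability weighting keeps bounded.
The proof invokes no central limit theorem or Stein bound, only L\'evy's continuity
theorem.

For the minimax result, FL show that an accurate linear estimator must have large weights
and then apply the Paley-Zygmund inequality. We instead hide a small effect in random
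baseline outcomes and bound one total variation distance. Since the weights never appear,
linearity is not needed.

The general techniques we use are classical. Deriving a differential equation for the
characteristic function is the version of the method of \cite{Stein} due to
\cite{Tikhomirov}; see also \cite{Bolthausen}. The use of two nested neighborhoods comes
from \cite{BKR}. Normality criteria that combine first absolute moments with bounds on
neighborhood sums appear in \cite{Mikhailov} and \citet[Chapter 6]{JLR}, and
\cite{Rollin} applies Stein's method to the number of points of a Mat\'ern type I
process. Our contribution is to notice that the design supplies the neighborhood bound
directly. The lower bound uses the testing method of \cite{LeCam}, which \cite{CEY} and
\cite{KHS} apply to network experiments. Outcomes that are constant on cells, with an
effect as large as the spillover bound permits, are taken from \cite{FN} and FL.

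%----------------------------------------------------------------------
\section{Setup}
%----------------------------------------------------------------------

The model is that of FL. Treatments form a finite random subset $\bm{S}$ of a compact
region $\mathcal{R}\subseteq\R^d$, and a locally finite measure $\eta$ on $\R^d$
describes the units. The unit at $x$ has a nonrandom potential outcome $Y_x(S)$ for each
finite $S\subseteq\R^d$, and the analyst sees $Y_x(\bm{S})$. Write $B(x,\rho)$ for the
closed Euclidean ball.

\begin{assump}[Spillovers]\label{a1}
For constants $c,\gamma>0$ and all $x\in\R^d$ and $\rho>0$, we have
$\abs{Y_x(S)-Y_x(S')}\le c\rho^{-\gamma}$ whenever $S\cap B(x,\rho)=S'\cap B(x,\rho)$.
\end{assump}

\subsection{Causal Estimand}

Fix an interval $\Delta$ of distances with right endpoint $\bar\Delta<\infty$, and let
$A(s)=\{x\colon\norm{x-s}\in\Delta\}$ be the corresponding annulus around $s$. Given a
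distribution $F$ on $\mathcal{R}$, put
\[
  \mu(s,S)=\frac{1}{\eta(A(s))}\int_{A(s)}Y_x(S)\dd\eta(x),\qquad
  \tau(s)=\mu(s,\{s\})-\mu(s,\varnothing).
\]
The target is $\theta_0=\int\tau\dd F$.

\subsection{Design}

Draw proto-sites $X_j\sim F$, marks $U_j\sim\mathcal{U}([0,1])$, and assignments
$D_j\sim\mathrm{Ber}(p)$ for $j=1,\dots,n$, all independently, where $p\in(0,1)$. Write
$\X_n=(X_1,\dots,X_n)$ and $\EX=\E[\,\cdot\mid\X_n]$. A site is {\em retained} if it has
the smallest mark in its $r$-ball, and treated if in addition its assignment is one:
\[
  \M_r=\{j\colon U_j\le U_k\text{ whenever }X_k\in B(X_j,r)\},\qquad
  \bm{S}=\{X_j\colon j\in\M_r,\ D_j=1\}.
\]
The marks are almost surely distinct, and we work on this event throughout. Any two
retained sites are then more than $r$ apart.

\subsection{Estimators}

Let $N_j$ count the proto-sites in $B(X_j,r)$, including $X_j$. By symmetry of the marks,
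$\prob(j\in\M_r\mid\X_n)=1/N_j$. Define the weights
\[
  H_j=N_j\ind\{j\in\M_r\}\left(\frac{D_j}{p}-\frac{1-D_j}{1-p}\right),
\]
and let $S_j=\{X_j\}$ if $D_j=1$ and $S_j=\varnothing$ otherwise. FL's estimator and its
infeasible counterpart are
\[
  \hat\theta=\frac1n\sum_{j=1}^nH_j\,\mu(X_j,\bm{S}),\qquad
  \hat\theta^*=\frac1n\sum_{j=1}^nH_j\,\mu(X_j,S_j).
\]
The only moments of the weights that we need are immediate from the definition:
\begin{equation}\label{first}
  \EX\abs{H_j}=2,\qquad \EX[H_j\,\mu(X_j,S_j)]=\tau(X_j).
\end{equation}

%----------------------------------------------------------------------
\section{Asymptotic Theory}
%----------------------------------------------------------------------

Fix a compact set $\mathcal{R}_0$ and a density $f$ on it. As in FL, we take
$\mathcal{R}=\lambda_n\mathcal{R}_0$, give $F$ the density $\lambda_n^{-d}f(x/\lambda_n)$,
and set $r=r_n=\beta_n\lambda_n$, where
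\[
  \lambda_n\to\infty,\qquad\lambda_n=O(n^{1/d}),\qquad\beta_n\to0,\qquad r_n\to\infty.
\]
Hence $n\beta_n^d=r_n^d\,n/\lambda_n^d\to\infty$. Potential outcomes may vary with $n$,
while $c$, $\gamma$, $p$, $\Delta$, and $\eta$ do not.

\begin{assump}[Bounded Response]\label{a2}
Every annulus $A(s)$ has positive $\eta$-measure. For some $K\in(0,\infty)$, we have
$\abs{\mu(s,S)}\le K$ for all $n$, $s\in\mathcal{R}$, and finite $S\subseteq\mathcal{R}$.
\end{assump}

\begin{assump}[Density]\label{a3}
The density $f$ is bounded.
\end{assump}

\noindent Each is implied by FL's assumption of the same number. They obtain the bound on
$\mu$ by requiring $\eta(A(s))>c_0$ and $\int_B\abs{Y_x(S)}\dd\eta<M$ for bounded $B$.
They further require $f$ to be continuous and bounded away from zero on a support with
Lipschitz boundary, which we do not use.

\subsection{Normal Approximation}

Let $\sigma_n^2=\var(\hat\theta^*\mid\X_n)$. The last condition is the same as in FL.

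\begin{assump}[Non-degeneracy]\label{a4}
Almost surely, $\liminf_{n\to\infty}\sigma_n^2/\beta_n^d>0$.
\end{assump}

\begin{theorem}\label{t1}
Assumptions \ref{a1} and \ref{a2} imply
$\E\abs{\hat\theta-\hat\theta^*}=O(r_n^{-\gamma})$. If Assumption \ref{a3} also holds,
then $\E[(\hat\theta^*-\theta_0)^2]=O(\beta_n^d)$. If Assumption \ref{a4} holds as well,
then
\[
  (\hat\theta^*-\theta_0)/\sigma_n\stackrel{d}{\longrightarrow}\mathcal{N}(0,1).
\]
\end{theorem}

\noindent Markov's inequality gives $\abs{\hat\theta-\hat\theta^*}=O_p(r_n^{-\gamma})$ and
$\abs{\hat\theta^*-\theta_0}=O_p(\beta_n^{d/2})$, so this contains all of FL's Theorem 1.
In particular, $\gamma>0$ is arbitrary and $n\beta_n^d$ may diverge arbitrarily slowly.

\begin{remark}
Let $Z_j$ be the $j$th centered summand of $\hat\theta^*$, and let $T_j$ be the sum of
the centered summands within distance $2r$ of $X_j$. The error of the normal
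approximation is governed by terms such as $\E[\abs{Z_j}T_j^2]$. The standard bound
expands the square and applies the arithmetic-geometric mean inequality. This treats
neighboring summands as if they could all be large at once, which the design rules out.
FL expand the square and estimate each cross-moment. We leave $T_j$ unexpanded, since
packing already bounds it by a quantity of order $n\beta_n^d$.
\end{remark}

\subsection{Minimax Rate}

With $r_n=\lambda_n^{d/(d+2\gamma)}$, Theorem \ref{t1} gives
$\abs{\hat\theta-\theta_0}=O_p(\lambda_n^{-d/(2+d/\gamma)})$. To state the converse, call
a {\em design} any random element $\zeta$ that determines $\bm{S}$ and whose law does not
depend on the potential outcomes. Call an {\em estimator} any measurable function of
$\zeta$ and the observed outcomes.\footnote{We only need joint measurability in $\zeta$
and the values of $x\mapsto Y_x(\bm{S})$ when this map is a step function on a fixed
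finite set of cubes.} This covers FL's linear estimators
$\int\omega_x(\bm{S})Y_x(\bm{S})\dd\eta$. It also covers $\hat\theta$, with
$\zeta=(X_j,U_j,D_j)_{j\le n}$.

\begin{theorem}\label{t2}
Fix $c,\gamma>0$, and let $\eta$ give every annulus $A(s)$ positive measure. There is
$\delta>0$ such that the following holds for all large $n$. For every design and
estimator $\tilde\theta$, some potential outcomes with $\abs{Y_x(S)}\le1$ satisfy
Assumptions \ref{a1} and \ref{a2} and
\[
  \prob\Big(\lambda_n^{\frac{d}{2+d/\gamma}}\abs{\tilde\theta-\theta_0}\ge\delta\Big)
  \ge\frac14 .
\]
\end{theorem}

\noindent For any $b_n\to\infty$, it follows that
$\limsup_n\prob(b_n\lambda_n^{d/(2+d/\gamma)}\abs{\tilde\theta-\theta_0}>\delta)>0$, which
is the conclusion of FL's Theorem 2.

\begin{remark}
The outcomes in Theorem \ref{t2} are dominated pointwise by the $\pm1$-valued outcomes in
FL's proof, so they meet the condition $\int_B\abs{Y_x(S)}\dd\eta<M$ whenever those do.
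In both arguments $M$ must be allowed to depend on $B$, as otherwise the lower bound is
false.\footnote{Suppose one $M$ served for all $B$. Take $\ell>2\bar\Delta$ and
$S=(y+\ell\mathbb{Z}^d)\cap\mathcal{R}$. The annuli around the points of $S$ are
disjoint, so Assumption \ref{a1} gives
$\sum_{s\in S}\abs{\tau(s)}\le2M/c_0+c(\ell/2)^{-\gamma}\abs{S}$. Integrating over
$y\in[0,\ell)^d$ and using Assumption \ref{a3} gives
$\abs{\theta_0}=O((\ell/\lambda_n)^d+\ell^{-\gamma})$. With
$\ell=\lambda_n^{d/(d+\gamma)}$, the estimator $\tilde\theta=0$ would have error
$O(\lambda_n^{-d/(1+d/\gamma)})$.}
\end{remark}

%----------------------------------------------------------------------
\section{Conclusion}
%----------------------------------------------------------------------

Mat\'ern thinning separates sites in order to reduce bias. The same separation controls
the dependence among the Horvitz-Thompson weights, so that asymptotic normality can be
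proved from marginal retention probabilities alone. The resulting rate cannot be improved
by any design or estimator, linear or not. We have not revisited FL's limit variance
formula or their variance estimator.

\appendix
\numberwithin{equation}{section}

%----------------------------------------------------------------------
\section{Proofs of Main Results}
%----------------------------------------------------------------------

\subsection{Theorem \ref{t1}}

{\bf Bias.} Take $n$ so large that $r>\bar\Delta$, and let $j\in\M_r$. No other retained
site lies in $B(X_j,r)$, so $\bm{S}$ and $S_j$ agree on this ball. It contains
$B(x,r-\bar\Delta)$ for every $x\in A(X_j)$, so Assumption \ref{a1} gives
$\abs{\mu(X_j,\bm{S})-\mu(X_j,S_j)}\le c(r-\bar\Delta)^{-\gamma}$. Since $H_j=0$ for
$j\notin\M_r$, \eqref{first} yields
\[
  \E\abs{\hat\theta-\hat\theta^*}\le2c(r-\bar\Delta)^{-\gamma}=O(r^{-\gamma}).
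\]

\medskip\noindent
{\bf Normal approximation.} Put $Z_j=H_j\,\mu(X_j,S_j)-\tau(X_j)$, $V=\sum_jZ_j$, and
$v=n\sigma_n$. By \eqref{first} and $\abs{\tau}\le2K$,
\begin{equation}\label{mom}
  \EX Z_j=0,\qquad\EX\abs{Z_j}\le4K,\qquad\EX V^2=v^2.
\end{equation}
Moreover,
\begin{equation}\label{dec}
  \hat\theta^*-\theta_0=V/n+R_n,\qquad\E R_n^2\le4K^2/n=o(\beta_n^d),
\end{equation}
because $R_n=n^{-1}\sum_j\tau(X_j)-\theta_0$ is a centered i.i.d.\ average.

\medskip\noindent
{\em Step 1 (packing).} Define
\[
  T_j=\sum_{k\colon X_k\in B(X_j,2r)}Z_k,\qquad
  T_j'=\sum_{k\colon X_k\in B(X_j,4r)}Z_k,
\]
and let $L_j$ count the proto-sites in $B(X_j,5r)$. The balls of radius $r/2$ around the
retained sites in $B(X_j,4r)$ are disjoint and lie in $B(X_j,9r/2)$. Comparing volumes,
there are at most $9^d$ such sites. Each of them has $N_k\le L_j$, and every other site
in $B(X_j,4r)$ has $H_k=0$. The terms $\tau(X_k)$ contribute at most $2KL_j$ to either
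sum. Therefore
\begin{equation}\label{pack}
  \abs{T_j},\ \abs{T_j'}\le CL_j,\qquad C=\frac{9^dK}{\min\{p,1-p\}}+2K.
\end{equation}
Given $X_j$, the count $L_j-1$ is binomial with mean at most
$\nu=\norm{f}_\infty\mathrm{Vol}(B(0,5))\,n\beta_n^d$. As $n\beta_n^d\to\infty$,
\begin{equation}\label{count}
  \E L_j^2\le(1+\nu)^2+\nu=O(n^2\beta_n^{2d}).
\end{equation}

\medskip\noindent
{\em Step 2 (independence).} Given $\X_n$, the variable $Z_k$ is a function of the
independent pairs $(U_l,D_l)$ with $X_l\in B(X_k,r)$. Thus $Z_j$ involves only sites
inside $B(X_j,r)$, and $V-T_j$ only sites outside it. Likewise $Z_jT_j$ involves only
sites inside $B(X_j,3r)$, and $V-T_j'$ only sites outside it. So, given $\X_n$,
\begin{equation}\label{indep}
  Z_j\text{ is independent of }V-T_j,\qquad Z_jT_j\text{ is independent of }V-T_j'.
\end{equation}
The first statement, with \eqref{mom} and \eqref{pack}, gives
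\begin{equation}\label{variance}
  v^2=\sum_j\EX[Z_jT_j]\le4KC\sum_jL_j.
\end{equation}
By \eqref{count}, $\E V^2=O(n^2\beta_n^d)$, and the second claim of the theorem follows
from \eqref{dec}.

\medskip\noindent
{\em Step 3 (characteristic function).} Let $\varphi(u)=\EX e^{\ii uV}$ for real $u$. We
have the identity
\begin{align*}
  \EX[Z_je^{\ii uV}]-\ii u\,\EX[Z_jT_j]\,\varphi(u)
  &=\EX\big[Z_j\,(1-e^{-\ii uT_j}-\ii uT_j)\,e^{\ii uV}\big]\\
  &\quad+\ii u\,\EX\big[(Z_jT_j-\EX[Z_jT_j])\,(1-e^{-\ii uT_j'})\,e^{\ii uV}\big].
\end{align*}
To check it, multiply out the right side. The terms containing $e^{\ii u(V-T_j)}$ and
$e^{\ii u(V-T_j')}$ vanish by \eqref{indep}, and the two copies of
$\ii u\,\EX[Z_jT_je^{\ii uV}]$ cancel.

Now use $\abs{1-e^{-\ii y}-\ii y}\le y^2/2$ and $\abs{1-e^{-\ii y}}\le\abs{y}$. By
\eqref{pack} and \eqref{mom}, the right side has modulus at most
\[
  \big(\tfrac12+2\big)u^2(CL_j)^2\,\EX\abs{Z_j}\le10KC^2L_j^2u^2 .
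\]
Multiplying the identity by $\ii$, summing over $j$, and using the equality in
\eqref{variance},
\[
  \abs{\varphi'(u)+v^2u\,\varphi(u)}\le\Gamma u^2,\qquad\Gamma=10KC^2\sum_jL_j^2 .
\]
Since $\varphi(0)=1$, integrating the derivative of $e^{v^2u^2/2}\varphi(u)$ gives
\[
  \abs{\varphi(u)-e^{-v^2u^2/2}}
  =\left|\int_0^ue^{-v^2(u^2-y^2)/2}\big(\varphi'(y)+v^2y\,\varphi(y)\big)\dd y\right|
  \le\Gamma\abs{u}^3 .
\]

By \eqref{count}, $\Gamma=O_p(n^3\beta_n^{2d})$. By Assumption \ref{a4},
$\prob(v=0)\to0$ and $1/v=O_p(n^{-1}\beta_n^{-d/2})$. Hence
$\Gamma/v^3=O_p(\beta_n^{d/2})=o_p(1)$. Setting $u=t/v$ and averaging over $\X_n$, we get
for each real $t$
\[
  \big|\E e^{\ii tV/v}-e^{-t^2/2}\big|\le\E\min\{2,\abs{t}^3\Gamma/v^3\}\to0,
\]
where on $\{v=0\}$ the ratio $V/v$ is defined arbitrarily and the minimum is read as $2$.
By L\'evy's continuity theorem, $V/v\stackrel{d}{\to}\mathcal{N}(0,1)$. Finally,
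$(\hat\theta^*-\theta_0)/\sigma_n=V/v+R_n/\sigma_n$, and $R_n/\sigma_n=o_p(1)$ by
\eqref{dec} and Assumption \ref{a4}. \qed

\subsection{Theorem \ref{t2}}

{\bf Step 1 (outcomes).} Tile $\R^d$ with half-open cubes of diameter
$h=\lambda_n^{d/(d+2\gamma)}$. For a cube $Q$, let $Q^+$ be the set of points at distance
at most $\bar\Delta$ from $Q$. Let $Q_1,\dots,Q_m$ be the cubes for which $Q^+$ meets
$\mathcal{R}$. They lie in a ball of radius $O(\lambda_n)$, so for a constant $C'$ and all
large $n$,
\[
  m\le C'(\lambda_n/h)^d=C'h^{2\gamma}.
\]
Put $\varepsilon=\kappa h^{-\gamma}$, where
$\kappa=\min\{2^{-\gamma}c,\,(2\pi\sqrt{C'})^{-1}\}$, and take $n$ so large that
$h\ge\bar\Delta$ and $\varepsilon\le1/2$. For $a\in\{0,1\}$ and $z\in[-1/2,1/2]^m$, define
\[
  Y_x^{a,z}(S)=z_k+a\varepsilon\,\ind\{S\cap Q_k^+\ne\varnothing\}\qquad
  \text{for }x\in Q_k,
\]
and $Y_x^{a,z}(S)=0$ for $x$ outside these cubes.

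These outcomes are bounded by one, so Assumption \ref{a2} holds. Changing $S$ moves
$Y_x^{a,z}(S)$ by at most $\varepsilon\le c(2h)^{-\gamma}$, and changing $S$ outside
$B(x,2h)$ does not move it at all. This verifies Assumption \ref{a1} for $\rho\le2h$ and
for $\rho>2h$, respectively. If $s\in\mathcal{R}$ and $x\in A(s)$, then the cube $Q$
containing $x$ has $s\in Q^+$ and is one of the $Q_k$. Hence $\tau(s)=a\varepsilon$ for
all $s\in\mathcal{R}$, and $\theta_0=a\varepsilon$.

\medskip\noindent
{\bf Step 2 (testing).} Draw $z$ from the distribution in Lemma \ref{lshift},
independently of $\zeta$, and let $\prob_a$ be the resulting law of the data under
$Y^{a,z}$. The data amount to $\zeta$ and the vector $z+aw$, where
$w_k=\varepsilon\ind\{\bm{S}\cap Q_k^+\ne\varnothing\}$. The vector $w$ is a function of
$\zeta$, and $\pi\norm{w}\le\pi\varepsilon\sqrt m\le1/2$. Applying the lemma conditionally
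on $\zeta$,
\[
  \prob_0(\tilde\theta\ge\varepsilon/2)+\prob_1(\tilde\theta<\varepsilon/2)\ge1/2 .
\]
So $\prob_a(\abs{\tilde\theta-a\varepsilon}\ge\varepsilon/2)\ge1/4$ for some $a$. This
probability is an average over $z$, so the same inequality holds for some fixed $z$.
Since $\varepsilon=\kappa\lambda_n^{-d/(2+d/\gamma)}$, the theorem follows with
$\delta=\kappa/2$. \qed

%----------------------------------------------------------------------
\section{Auxiliary Lemma}
%----------------------------------------------------------------------

The following standard estimate is used only for Theorem \ref{t2}. The squared cosine
density is the usual prior in the van Trees inequality
\citep[see][Chapter 2]{Tsybakov}.

\begin{lemma}\label{lshift}
Let $z\in\R^m$ have independent coordinates with density $2\cos^2(\pi t)$ on
$[-1/2,1/2]$. Then $\abs{\prob(z+w\in E)-\prob(z\in E)}\le\pi\norm{w}$ for every
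$w\in\R^m$ and Borel set $E$.
\end{lemma}

\begin{proof}
Let $g(t)=\sqrt2\cos(\pi t)\ind\{\abs{t}\le1/2\}$ and $G(y)=\prod_kg(y_k)$. Since
$\int g^2=1$, $\int gg'=0$, and $\int(g')^2=\pi^2$, we have
$\int(w\cdot\nabla G)^2=\pi^2\norm{w}^2$. The density $G^2$ of $z$ is continuously
differentiable on $\R^m$. The difference in question is therefore at most
\[
  \frac12\int\abs{G^2(y-w)-G^2(y)}\dd y\le\frac12\int\abs{w\cdot\nabla(G^2)}
  =\int G\,\abs{w\cdot\nabla G}\le\pi\norm{w},
\]
by the fundamental theorem of calculus and the Cauchy-Schwarz inequality.
\end{proof}

\end{document}
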